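# Individual Regret under Local Trust in Cooperative Nonstochastic Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bar-On and Mansour (2019) showed that agents who play a common nonstochastic $K$-armed bandit on a graph can each obtain regret $\widetilde O\big(\sqrt{(1+K/|\mathcal N(v)|)T}\big)$. This bound mentions only the neighborhood $\mathcal N(v)$ of agent $v$, but the policy relies on agents much further away. We determine how local the guarantee can be made. We require each agent's bound to hold whenever the ball $\mathcal N_r(v)$ of radius $r$ follows the policy, while all other agents may be Byzantine. For every graph and fixed $r$, regrets $x_v\ge\sqrt T$ are simultaneously achievable, up to logarithmic factors, if and only if $x_v\sum_{u\in\mathcal N_r(v)}\min\{x_u,x_v\}\ge KT$ for all $v$. Consequently, the bound of Bar-On and Mansour must grow by a factor of $\widetilde\Theta\big(K^{1/(2^{r+2}-2)}\big)$ on the worst graph, which is $K^{1/6}$ when agents trust only their neighbors. A radius of $(1+o(1))\log_2\ln K$ is necessary and sufficient to preserve it.

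## 1 Introduction

In the nonstochastic multi-armed bandit problem, an agent chooses one of $K$ actions in each of $T$ steps and sees only the loss of its own choice. The losses are arbitrary, and the agent is judged by its regret against the best fixed action. A single agent can guarantee regret of order $\sqrt{KT}$ and no less (Auer et al., 2002; Audibert and Bubeck, 2009).

Agents that face the same losses can do better by sharing observations over a graph $G$. For $N$ agents, Cesa-Bianchi et al. (2019) bounded the average regret by $\widetilde O\big(\sqrt{(1+\frac KN\alpha(G))T}\big)$, where $\alpha(G)$ is the independence number. Bar-On and Mansour (2019) gave every agent $v$ its own guarantee,
$$\widetilde O\left(\sqrt{\Big(1+\frac{K}{|\mathcal N(v)|}\Big)T}\right),$$
which we call the *degree bound*.

The degree bound is what $v$ would expect to gain from the observations of its neighbors. However, in the center-based policy that attains it, $v$ copies a center that may lie at distance of order $\ln K$. One faulty agent on the way can give $v$ linear regret. It is natural to ask for a guarantee as local as the bound, which holds whenever the neighbors of $v$ are honest. More generally, we ask for a guarantee that holds whenever all agents within a **trust radius** $r$ of $v$ are honest. On a known graph, the center-based policy provides one with $r=O(\ln K)$.

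Our main contribution is a lower bound that ties the regrets of different agents together, and a policy that matches it on every graph. Up to logarithmic factors and a factor of $\sqrt r$, regrets $x_v\ge\sqrt T$ can be guaranteed with trust radius $r$ exactly when
$$x_v\sum_{u\in\mathcal N_r(v)}\min\{x_u,x_v\}\ge KT\qquad\text{for all }v$$
(Theorems 7 and 9). From this we obtain the worst-case factor by which the degree bound must grow (Corollary 11 and Theorem 12):
$$\Lambda_r=K^{1/(2^{r+2}-2)}.$$
Thus the trust radius can be reduced exponentially, to $(1+o(1))\log_2\ln K$, and no further. On one graph with three layers, *every* policy that attains the degree bound without faults exposes an agent with honest neighbors to regret $\widetilde\Omega(K^{2/3}\sqrt T)$. That is worse than playing alone.

The idea of the lower bound is that an agent who is promised a small regret cannot explore much. When distant agents tell it that an action is bad, it must nearly abandon that action. It then supplies few observations to its neighbors, although it is honest.

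The matching policy is the harder direction. Each agent asks the agents it trusts to sample from a distribution of its choice. An honest agent may have been misled, so requests that perform badly must be served less often. This can also hurt an agent whose request was sound. But that happens only when some trusted agent has outperformed it, and imitating that agent repays the damage.

The policy has two further consequences. The average regret bound of Cesa-Bianchi et al. survives with $r=1$. Without faults, the degree bound holds on an unknown graph with no dependence on $N$, which addresses the closing question of Bar-On and Mansour.

Section 2 defines the model. Section 3 describes the policy, and Section 4 describes the attack and the hard graph. Section 5 contains the analysis, and Section 6 concludes.

### 1.1 Additional related works

Yi and Vojnović (2023) removed the logarithmic factor from the degree bound for large $K$, and asked whether centers are necessary. Our policy has none. They also state a lower bound of order $\sqrt{KT/|\mathcal N(v)|}$ for each agent. Such a bound needs a restriction on relayed information, since the center-based policy gives regret $O(\sqrt{T\ln K})$ to each leaf of a star with $K$ leaves. Theorem 9 implies it for $r=1$ and arbitrary messages, and Theorem 12 shows that it cannot then be met by all agents at once.

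Dishonest agents appear already in Awerbuch and Kleinberg (2008), who bound an average regret over a public channel. On graphs they have been studied for stochastic losses by Vial et al. (2022), Zhu et al. (2023) and Hu et al. (2025). The last of these obtain a speedup equal to the smallest degree in an agent's neighborhood, and ask whether the gap to the agent's own degree is unavoidable. Containing Byzantine faults within a radius goes back to Nesterenko and Arora (2002). Trust in one's neighbors is also the model of Ghazi et al. (2025) for differential privacy.

Our lower bound uses the loss distributions behind the Pareto frontier of Lattimore (2015), which trades off the regrets of one agent against different actions. Covering many distributions by one mixture is the idea of optimal design (Kiefer and Wolfowitz, 1960; Agarwal et al., 2014). Paying for variance with a negative regret term is familiar from Agarwal et al. (2017). We also use switching experts (Herbster and Warmuth, 1998) and interleaved copies of a learner (Weinberger and Ordentlich, 2002).

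## 2 Preliminaries

The actions are $A=\{1,\dots,K\}$ with $K\ge2$, and the agents are the $N$ vertices of an undirected graph $G=\langle V,E\rangle$. For an integer $r\ge1$, write
$$\mathcal N_r(v)=\{u\in V\mid \mathrm{dist}_G(u,v)\le r\},\qquad \mathcal N(v)=\mathcal N_1(v).$$
The losses $\ell_1,\dots,\ell_T\in[0,1]^K$ are fixed in advance. In step $t$, each agent $v$ plays $I_t(v)$ and observes $\ell_t(I_t(v))$. It then sends messages to its neighbors, which arrive before step $t+1$. A *policy* specifies each agent's actions and messages. It may be randomized, its messages are unrestricted, and it may depend on $G$ except in Section 5.4.

An *attack* consists of a set of *faulty* agents and a randomized rule for their messages. The remaining agents are *honest* and follow the policy. We use the full-information Byzantine model. A faulty message in step $t$ may depend on the losses and on the whole execution up to and including the actions of step $t$. It may not depend on future coin flips of honest agents.

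The *$r$-local regret* of $v$ is
$$R^r_T(v)=\sup\left(\mathbb E\Big[\sum_{t=1}^T\ell_t(I_t(v))\Big]-\min_{i\in A}\sum_{t=1}^T\ell_t(i)\right),$$
where the supremum is over loss sequences and over attacks in which all of $\mathcal N_r(v)$ is honest. The same supremum with no faulty agents is denoted $R_T(v)$. Clearly $R_T(v)\le R_T^r(v)$. We set
$$d_v=\min\{|\mathcal N(v)|,K\},\qquad \beta_v=\sqrt{KT/d_v},$$
so the degree bound reads $R_T(v)=\widetilde O(\beta_v)$.

We need two deterministic lemmas, both proved in the appendix. The first is the standard bound for exponential weights with decreasing learning rates.

**Lemma 1.** *Let $f_1,\dots,f_T\in[0,\infty)^n$ and $\eta_1\ge\dots\ge\eta_T>0$. Let $b_t$ be the distribution with $b_t(i)\propto\exp(-\eta_t\sum_{s<t}f_s(i))$. Then for every $j$,*
$$\sum_{t=1}^T\big(\langle b_t,f_t\rangle-f_t(j)\big)\le\frac{\ln n}{\eta_T}+\frac12\sum_{t=1}^T\eta_t\sum_i b_t(i)f_t(i)^2.$$

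The second lets one agent serve many requests with a single mixture.

**Lemma 2.** *Let $S$ be a finite nonempty set, $w'\in(0,\infty)^S$, and $a^u\in(0,\infty)^K$ for $u\in S$. The function*
$$\Psi(w)=\frac1{KT}\sum_{i\in A}\ln\Big(\sum_{u\in S}w(u)a^u(i)\Big)+\sum_{u\in S}\big(w'(u)\ln w(u)-w(u)\big)$$
*has a unique maximizer $w\in(0,\infty)^S$. It satisfies $w\ge w'$ and $\sum_u w(u)=\sum_u w'(u)+1/T$. Moreover, with $\pi=\sum_u w(u)a^u$, every $u\in S$ satisfies*
$$\sum_{i\in A}\frac{a^u(i)}{\pi(i)}\le KT\ln\frac{w(u)}{w'(u)}.$$

Our results are stated in terms of the following notion.

**Definition 3.** A vector $x=(x_v)_{v\in V}$ is an *$r$-feasible profile* for horizon $T$ if every $v\in V$ satisfies
$$x_v\ge\sqrt T\qquad\text{and}\qquad x_v\sum_{u\in\mathcal N_r(v)}\min\{x_u,x_v\}\ge KT.$$

Every $1$-feasible profile has $x_v\ge\beta_v$ for all $v$. On a regular graph, $\beta$ itself is $1$-feasible. The difficulty therefore comes from unequal degrees.

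## 3 Request-based cooperative multi-armed bandits

Fix an $r$-feasible profile $x$ and a number $\Delta\ge\max\{2,\max_v|\mathcal N_r(v)|\}$. The *budget* of agent $v$ is
$$z_v=16\sqrt{\ln K\ln\Delta}\;x_v.$$
We first describe the policy as if an *exchange* took no time. In an exchange, every agent $v$ sends one message to all of $\mathcal N_r(v)$.

Each agent $v$ runs exponential weights on the observations of $\mathcal N_r(v)$. The resulting distribution $b_t^v$ is its *request*. The agent also publishes an estimate $y_t^v\in[0,4]$ of $\langle b_t^v,\ell_t\rangle$, computed from its own observation alone. This estimate is unbiased whenever $v$ is honest, even if false data shaped its request.

For $u,v$ within distance $r$, define the *deficit* of $u$ against $v$, and the *service rate* that $v$ grants $u$, by
$$\sigma_t(u,v)=\max\Big\{z_u,\ \max_{J}\sum_{s\in J}(y_s^u-y_s^v)\Big\},\qquad g_t(u,v)=\frac{z_u\min\{z_u,z_v\}}{\sigma_t(u,v)^2}.$$
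Here $J$ ranges over the possibly empty intervals of $\{1,\dots,t-1\}$. Deficits never decrease. Service rates lie in $(0,1]$ and never increase.

Agent $v$ also tries to imitate the agents that outperform it. It keeps one *expert* $e=(u,J)$ for each $u\in\mathcal N_r(v)$ and each nonempty interval $J\subseteq\{1,\dots,T\}$. In step $t$, this expert follows agent $e(t)=u$ if $t\in J$, and agent $e(t)=v$ otherwise.

---

**Algorithm 1: Request-based policy, agent $v$**

**Initialize:** $S\leftarrow\mathcal N_r(v)$; $\ w_0^v(u)\leftarrow1/|S|$ for $u\in S$; $\ \zeta\leftarrow\frac12\sqrt{\ln(\Delta T)/T}$.

**For** $t=1,\dots,T$:

1. *Request.* Set $\sigma_t^v=\max_{u\in S}\sigma_t(v,u)$ and $\eta_t^v=8\ln K/\sigma_t^v$. Set $b_t^v(i)\propto\exp(-\eta_t^v\sum_{s<t}\hat\ell_s^v(i))$, and exchange $b_t^v$.

2. *Service.* Let $w_t^v$ be the maximizer in Lemma 2 for $w'=w_{t-1}^v$ and $a^u=g_t(u,v)b_t^u$. Set $\pi_t^v=\sum_{u\in S}w_t^v(u)g_t(u,v)b_t^u$.

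3. *Imitation.* Let $\theta_t^v$ be the distribution on experts with $\theta_t^v(e)\propto\exp(-\zeta\sum_{s<t}y_s^{e(s)})$. Set $h_t^v=\sum_e\theta_t^v(e)b_t^{e(t)}$.

4. *Play.* Using fresh private randomness, draw $I_t(v)$ from
$$p_t^v=b_t^v+\frac14(h_t^v-b_t^v)+\frac14\sum_{u\in S}w_t^v(u)g_t(u,v)(b_t^u-b_t^v).\tag{1}$$

5. *Report.* Set $y_t^v=\ell_t(I_t(v))\,b_t^v(I_t(v))/p_t^v(I_t(v))$. Exchange $\langle I_t(v),\ell_t(I_t(v)),p_t^v,y_t^v\rangle$.

6. *Estimate.* Set $q_t^v=\sum_{u\in S}p_t^u$ and
$$\hat\ell_t^v(i)=\frac1{q_t^v(i)}\sum_{u\in S}\mathbb I\{I_t(u)=i\}\,\ell_t(I_t(u)).$$

---

Each agent computes with the values it receives. A message is well formed if its action is in $A$, its distributions are strictly positive, its loss is in $[0,1]$ and its estimate is in $[0,4]$. A missing or malformed message is replaced by a fixed well-formed one.

By Lemma 2, $\sum_u w_t^v(u)=1+t/T\le2$. Hence, whatever an honest agent $v$ receives, $p_t^v$ is a distribution and
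$$p_t^v\ge\tfrac14b_t^v+\tfrac14\pi_t^v\quad\text{coordinatewise}.\tag{2}$$
In particular $y_t^v\in[0,4]$.

**Implementing the exchanges.** An agent accepts and forwards the message of a given source only from one fixed neighbor that is closer to that source. Messages therefore follow shortest paths, and an exchange takes $r$ steps. Every shortest path between $v$ and $u\in\mathcal N_r(v)$ lies inside $\mathcal N_r(v)$. So if this ball is honest, messages between $v$ and $u$ arrive unchanged in both directions.

The agents run $2r$ interleaved copies of Algorithm 1. Copy $k$ handles the $T_k$ steps congruent to $k$ modulo $2r$, and copies with $T_k=0$ are omitted. It uses horizon $T_k$ and the profile $\sqrt{T_k/T}\,x$, which is $r$-feasible for that horizon. The first requests are uniform and need not be sent. After that, there is exactly enough time for two exchanges between consecutive plays of a copy.

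## 4 Misleading the agents

The lower bound has two ingredients: an attack that applies to any agent of any graph, and a graph on which it is most harmful.

### 4.1 Hiding an action

Fix an agent $v$ and $\epsilon\in(0,1/4]$. All losses are independent Bernoulli variables, drawn in advance. In the *null instance*, action $1$ has mean $\frac12$, all other actions have mean $\frac12+\epsilon$, and nobody is faulty. In *instance $j$*, for $j\in\{2,\dots,K\}$, the mean of action $j$ is lowered to $\frac12-\epsilon$, and the agents outside $\mathcal N_r(v)$ run Algorithm 2.

---

**Algorithm 2: Hide-Action**

**For** $t=1,\dots,T$:

1. Choose actions as the policy prescribes, and set $\ell_t'\leftarrow\ell_t$.
2. If no agent of $\mathcal N_r(v)$ played $j$, replace $\ell_t'(j)$ by a fresh Bernoulli variable of mean $\frac12+\epsilon$, common to all faulty agents.
3. Update states and send messages as the policy prescribes, with $\ell_t'$ in place of $\ell_t$.

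---

The observations of honest agents also agree with $\ell_t'$. Thus no two reports ever contradict each other.

### 4.2 The layered graph

Let $\Lambda_r=K^{1/(2^{r+2}-2)}$ and $m=\lfloor\Lambda_r^2\rfloor$, so $m\ge\Lambda_r^2/2$. The graph $L_r$ has layers $V_0,\dots,V_{r+1}$ of sizes
$$|V_k|=m^{2^k-1},$$
and contains all edges between consecutive layers. Each layer has at most $K$ agents. The single agent of $V_0$ is the *root* $o$. For $r=1$, the layer sizes are about $1$, $K^{1/3}$ and $K$.

Deeper layers have more agents, but the degree bound allows each of them less regret. The sizes are chosen so that these two effects cancel.

## 5 Regret analysis

We analyze the policy and the attack, and then apply the two bounds to particular profiles.

### 5.1 Individual regret of the request-based policy

Fix an agent $v$, a loss sequence, and an attack in which $S=\mathcal N_r(v)$ is honest. The next three lemmas concern one copy of Algorithm 1, whose horizon and profile we again call $T$ and $x$. They bound the three parts of (1).

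Let $\mathbb E_t$ denote expectation given everything that happened before the actions of step $t$ are drawn. Given this history, the actions of the agents of $S$ are independent. Hence
$$\mathbb E_t[\hat\ell_t^v(i)]=\ell_t(i),\qquad \mathbb E_t[y_t^u]=\langle b_t^u,\ell_t\rangle\quad(u\in S).\tag{3}$$
Each $u\in S$ receives the true $b_t^v$ and $y_t^v$, so $u$ and $v$ agree on $g_t(v,u)$. We assume nothing about what $u$ receives from other agents. Write $\mu_u=\min\{z_u,z_v\}$ and $M=\sum_{u\in S}\mu_u$. Feasibility gives
$$z_vM\ge256\,KT\ln K\ln\Delta,\qquad z_v^2\ge256\,T\ln K\ln\Delta.\tag{4}$$

We first bound the regret of the request in terms of the largest deficit of $v$.

**Lemma 4.** *For every $j\in A$,*
$$\mathbb E\Big[\sum_{t=1}^T\big(\langle b_t^v,\ell_t\rangle-\ell_t(j)\big)\Big]\le\frac14\mathbb E[\sigma_T^v]+\frac{z_v}{44}.$$

*Proof.* The number of agents of $S$ that play $i$ is a sum of independent indicators with total mean $q_t^v(i)$. Its second moment is at most $q_t^v(i)^2+q_t^v(i)$. Therefore
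$$\mathbb E_t\Big[\sum_ib_t^v(i)\hat\ell_t^v(i)^2\Big]\le1+Q_t,\qquad\text{where }Q_t=\sum_i\frac{b_t^v(i)}{q_t^v(i)}.$$
The rates $\eta_t^v$ are nonincreasing and are determined before step $t$. By Lemma 1 and (3), the quantity to be bounded is at most
$$\mathbb E\Big[\frac{\sigma_T^v}{8}+\frac12\sum_t\eta_t^v+\frac12\sum_t\eta_t^vQ_t\Big].\tag{5}$$
By (4), the middle term is at most $4T\ln K/z_v\le z_v/(64\ln2)\le z_v/44$.

For the last term, let $c_t(u)=g_t(v,u)\sum_ib_t^v(i)/\pi_t^u(i)$. Apply Lemma 2 to the service step of agent $u\in S$, and sum over $t$:
$$\sum_tc_t(u)\le KT\ln\frac{w_T^u(v)}{w_0^u(v)}\le KT\ln(2\Delta)\le2KT\ln\Delta.\tag{6}$$
This holds whatever other requests $u$ receives. By (2) and the Cauchy–Schwarz inequality,
$$\frac1{q_t^v(i)}\le\frac4{\sum_{u\in S}\pi_t^u(i)}\le4\sum_{u\in S}\frac{(\mu_u/M)^2}{\pi_t^u(i)}.$$
Since $g_t(v,u)\ge z_v\mu_u/(\sigma_t^v)^2$, it follows that
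$$Q_t\le4\sum_{u\in S}\frac{\mu_u^2}{M^2}\cdot\frac{c_t(u)}{g_t(v,u)}\le\frac{4(\sigma_t^v)^2}{z_vM}\sum_{u\in S}\frac{\mu_u}Mc_t(u).$$
Now use $\eta_t^v=8\ln K/\sigma_t^v$ and $\sigma_t^v\le\sigma_T^v$, followed by (6) and (4):
$$\frac12\sum_t\eta_t^vQ_t\le\frac{16\,\sigma_T^v\ln K}{z_vM}\cdot2KT\ln\Delta\le\frac{\sigma_T^v}8.$$
Substituting in (5) proves the lemma. ∎

The deficit $\sigma_T^v$ can be large. The next lemma shows that imitation earns it back.

**Lemma 5.**
$$\mathbb E\Big[\sum_{t=1}^T\langle h_t^v-b_t^v,\ell_t\rangle\Big]\le z_v-\mathbb E[\sigma_T^v]+8\sqrt{T\ln(\Delta T)}.$$

*Proof.* In every execution, some expert $e^*$ satisfies
$$\sum_t\big(y_t^{e^*(t)}-y_t^v\big)\le z_v-\sigma_T^v.$$
Indeed, if $\sigma_T^v=z_v$, take any expert $(v,J)$. Otherwise take a pair $(u,J)$ that attains $\sigma_T^v$, for which the sum equals $-\sigma_T^v$.

There are at most $\Delta T^2$ experts, and their losses $y_t^{e(t)}$ lie in $[0,4]$. Lemma 1 gives
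$$\sum_t\Big(\sum_e\theta_t^v(e)y_t^{e(t)}-y_t^{e^*(t)}\Big)\le\frac{2\ln(\Delta T)}\zeta+8\zeta T=8\sqrt{T\ln(\Delta T)}.$$
Add the two inequalities and take expectations using (3). ∎

It remains to show that serving others stays within the budget of $v$, even when they have been misled.

**Lemma 6.**
$$\mathbb E\Big[\sum_{t=1}^T\sum_{u\in S}w_t^v(u)g_t(u,v)\langle b_t^u-b_t^v,\ell_t\rangle\Big]\le4z_v+8.$$

*Proof.* Fix $u\in S$, and abbreviate $w_t=w_t^v(u)$ and $g_t=g_t(u,v)$. Since $w_t$ is nondecreasing and $g_t$ is nonincreasing, the set
$$J_{a,c}=\{t\mid w_t>a,\ g_t>c\}$$
is an interval for all $a,c>0$. Suppose it is nonempty, with last element $\tau$. From $g_\tau>c$ we get $\sigma_\tau(u,v)<\sqrt{z_u\mu_u/c}$. The steps of $J_{a,c}$ before $\tau$ form an interval of $\{1,\dots,\tau-1\}$, so
$$\sum_{t\in J_{a,c}}(y_t^u-y_t^v)\le\sigma_\tau(u,v)+4\le\sqrt{z_u\mu_u/c}+4.$$
The final bound also holds when $J_{a,c}$ is empty. As $g_1=\mu_u/z_u\le1$,
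$$\begin{aligned}\sum_tw_tg_t(y_t^u-y_t^v)&=\int_0^{w_T}\!\!\int_0^{g_1}\sum_{t\in J_{a,c}}(y_t^u-y_t^v)\,dc\,da\\&\le w_T\big(2\sqrt{z_u\mu_ug_1}+4g_1\big)\le w_T(2\mu_u+4).\end{aligned}$$
Sum over $u$, using $\mu_u\le z_v$ and $\sum_uw_T^v(u)=2$. The coefficients $w_tg_t$ are determined before step $t$, so (3) completes the proof. ∎

We now return to the full policy with its $2r$ copies.

**Theorem 7.** *For every graph and every $r$-feasible profile $x$, the request-based policy guarantees for all $v\in V$ simultaneously*
$$R_T^r(v)\le\sqrt{2r}\left(24\sqrt{\ln K\ln\Delta}\;x_v+2\sqrt{T\ln(\Delta T)}\right)=\widetilde O(\sqrt r\,x_v).$$

*Proof.* Consider first a single copy. By (1), its regret is at most the bound of Lemma 4 plus one quarter of the bounds of Lemmas 5 and 6. The terms $\frac14\mathbb E[\sigma_T^v]$ cancel, leaving
$$\frac{z_v}{44}+\frac{z_v}4+z_v+2+2\sqrt{T\ln(\Delta T)}\le\frac32z_v+2\sqrt{T\ln(\Delta T)}.$$
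Here we used $z_v\ge16\ln2>11$.

Copy $k$ has horizon $T_k$ and profile $\sqrt{T_k/T}\,x$. Its regret is therefore at most $\sqrt{T_k/T}$ times the expression in parentheses in the theorem. The total regret is at most the sum of the regrets of the copies, and $\sum_k\sqrt{T_k/T}\le\sqrt{2r}$. ∎

### 5.2 Analyzing Hide-Action

The first condition of Definition 3 is necessary even without faults, by a standard argument.

**Lemma 8.** *Every policy has $R_T(v)\ge\sqrt T/4$ for every $v$.*

*Proof.* Let $Z_1,\dots,Z_T$ be independent fair bits. Give action $1$ the loss $Z_t$ and all other actions the loss $1-Z_t$. Every agent has expected loss $T/2$, and the best action has loss $(T-|Y|)/2$, where $Y=\sum_t(2Z_t-1)$. By Hölder's inequality, $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}\ge\sqrt{T/3}$. ∎

The next theorem is the converse of Theorem 7. Its first part involves only the fault-free regrets of the agents other than $v$.

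**Theorem 9.** *The following hold for every graph, every $r\ge1$ and every policy.*

1. *If $T\ge K^2$, then every $v\in V$ satisfies*
$$R_T^r(v)\sum_{u\in\mathcal N_r(v)}\min\{R_T(u),R_T^r(v)\}\ge\frac{KT}{576}.\tag{7}$$
2. *If $T\ge K$, then $\big(24R_T^r(v)\big)_{v\in V}$ is an $r$-feasible profile.*

*Proof.* Fix $v$, and let $\rho=R_T^r(v)$ and $S=\mathcal N_r(v)$. By Lemma 8, $\rho\ge R_T(v)\ge\sqrt T/4$.

We first prove (7) when $\rho\le T/16$. Use the instances of Section 4.1 with $\epsilon=4\rho/T$. Let $X_u$ count the steps in which $u$ does not play action $1$. Let $n_j$ count the steps in which some agent of $S$ plays $j$. Write $\mathbb E_0$ and $\mathbb E_j$ for expectations in the null instance and in instance $j$.

In all these instances, the actions of step $t$ are independent of $\ell_t$. In the null instance, comparison with action $1$ gives $\epsilon\,\mathbb E_0[X_u]\le R_T(u)$. Also $X_u\le T=4\rho/\epsilon$. Hence
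$$\mathbb E_0[X_u]\le\frac4\epsilon\min\{R_T(u),\rho\},\qquad\mathbb E_0[X_v]\le\frac T4.\tag{8}$$
In instance $j$ the set $S$ is honest, so comparison with action $j$ gives $\epsilon\,\mathbb E_j[T-X_v]\le\rho$. Thus $\mathbb E_j[X_v]\ge3T/4$.

Let $\omega$ be the collection of all coins used by the policy, and put $\ell'=\ell$ in the null instance. In every instance, all agents behave as in a fault-free execution on $\ell'$. The actions of step $t$ are therefore one and the same function of $(\omega,\ell'_1,\dots,\ell'_{t-1})$. Let $P_0$ and $P_j$ be the laws of $(\omega,\ell_1',\dots,\ell_T')$.

The expectations of $X_v/T\in[0,1]$ under $P_0$ and $P_j$ differ by at least $1/2$. The total variation distance is then at least $1/2$, and Pinsker's inequality gives $\mathrm{KL}(P_0\|P_j)\ge1/2$.

Given $(\omega,\ell'_1,\dots,\ell'_{t-1})$, the two conditional laws of $\ell_t'$ coincide unless an agent of $S$ plays $j$. In that case they differ only in the independent coordinate $j$, whose mean is $\frac12+\epsilon$ under $P_0$ and $\frac12-\epsilon$ under $P_j$. By the chain rule and $\epsilon\le1/4$,
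$$\frac12\le\mathrm{KL}(P_0\|P_j)=2\epsilon\ln\frac{1+2\epsilon}{1-2\epsilon}\;\mathbb E_0[n_j]\le9\epsilon^2\,\mathbb E_0[n_j].$$
Sum over $j\ge2$, and use $\sum_{j\ge2}n_j\le\sum_{u\in S}X_u$ together with (8):
$$\frac{K-1}{18\epsilon^2}\le\frac4\epsilon\sum_{u\in S}\min\{R_T(u),\rho\}.$$
Substituting $\epsilon=4\rho/T$ and $K-1\ge K/2$ gives (7).

To finish part 1, suppose $\rho>T/16$. The term $u=v$ alone makes the left side of (7) at least $T^{3/2}/64\ge KT/64$.

For part 2, we already have $24\rho\ge\sqrt T$. If $\rho\le T/16$, the second condition of Definition 3 at $v$ follows from (7) and $R_T(u)\le R_T^r(u)$. Otherwise it follows from the term $u=v$, since $(24\rho)^2\ge T^2\ge KT$. ∎

### 5.3 Analyzing the degree bound

By Theorems 7 and 9, it remains to find the smallest multiple of $\beta$ that is feasible on every graph. Infeasibility at an agent forces the degrees around it to grow doubly exponentially with the distance.

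**Lemma 10.** *On every graph, $\Lambda_r\beta$ is an $r$-feasible profile.*

*Proof.* Clearly $\Lambda_r\beta_v\ge\sqrt T$. Let $\lambda=\Lambda_r^2$, so $\lambda^{2^{r+1}-1}=K$. Fix $v$, and let $D_k$ be the largest $d_u$ within distance $k$ of $v$. In particular $D_0=d_v$. The second condition of Definition 3 says
$$\Sigma:=\sum_{u\in\mathcal N_r(v)}\frac1{\sqrt{\max\{d_u,d_v\}}}\ge\frac{\sqrt{D_0}}\lambda.$$
Suppose it fails. The term $u=v$ shows that $D_0>\lambda$.

For $0\le k<r$, take an agent that attains $D_k$. Its neighborhood has at least $D_k$ members, all within distance $k+1$ of $v$. Hence $\Sigma\ge D_k/\sqrt{D_{k+1}}$, and so $D_{k+1}>\lambda^2D_k^2/D_0$.

The numbers $a_k=\lambda^2D_k/D_0$ therefore satisfy $a_0=\lambda^2$ and $a_{k+1}>a_k^2$. It follows that
$$D_r=\frac{a_rD_0}{\lambda^2}>\lambda^{2^{r+1}-1}=K,$$
which contradicts $d_u\le K$. ∎

Combining this lemma with Theorem 7 gives the upper bound.

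**Corollary 11.** *On every graph, the request-based policy with profile $\Lambda_r\beta$ guarantees for all $v\in V$*
$$R_T^r(v)=\widetilde O\left(\sqrt r\,\Lambda_r\sqrt{\Big(1+\frac K{|\mathcal N(v)|}\Big)T}\right).$$

The layered graph shows that the exponent in $\Lambda_r$ is optimal for every $r$.

**Theorem 12.** *Let $T\ge K^2$, and consider any policy on $L_r$.*

1. *If $R_T(u)\le C\beta_u$ for all $u$, then*
$$R_T^r(o)\ge\frac{\Lambda_r\sqrt{KT}}{815\,(r+1)\,C}.$$
2. *If $R_T^r(u)\le C\beta_u$ for all $u$, then*
$$C\ge\frac{\Lambda_r}{34\sqrt{r+1}}.$$

*Proof.* For $k\le r$, every $u\in V_k$ has $d_u\ge|V_{k+1}|$. Therefore
$$\sum_{u\in V_k}\beta_u\le\sqrt{KT}\,\frac{m^{2^k-1}}{m^{(2^{k+1}-1)/2}}=\sqrt{KT/m}.$$
The ball $\mathcal N_r(o)$ is the union of these $r+1$ layers. Under either hypothesis, (7) gives
$$R_T^r(o)\ge\frac{\sqrt{mKT}}{576\,(r+1)\,C}.$$
Part 1 follows from $m\ge\Lambda_r^2/2$. In part 2 we also have $R_T^r(o)\le C\beta_o\le C\sqrt{KT/m}$. Thus $C^2\ge m/(576(r+1))\ge\Lambda_r^2/(1152(r+1))$. ∎

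For $r=1$, part 1 is the bound $\widetilde\Omega(K^{2/3}\sqrt T)$ from the introduction. We can also read off the radius that the degree bound requires.

**Corollary 13.** *Let $K\to\infty$ with $K^2\le T\le K^{O(1)}$. The smallest $r$ for which every graph admits a policy with $R_T^r(v)=\widetilde O(\beta_v)$ for all $v$ is $(1+o(1))\log_2\ln K$.*

*Proof.* For $r^*=\lceil\log_2\log_2(2K)\rceil$ we have $\Lambda_{r^*}\le2$, so $r^*$ suffices by Corollary 11.

Conversely, let $r\le r^*$. The graph $L_r$ has at most $(r+2)K$ agents, so any factor that is polylogarithmic in $K$, $T$ and $N$ is $(\ln K)^{O(1)}$. Part 2 of Theorem 12 then gives $\ln K/2^{r+2}=O(\ln\ln K)$. Hence $r\ge\log_2\ln K-\log_2\ln\ln K-O(1)$. ∎

### 5.4 Unknown graphs without faults

On an unknown graph, the policy of Bar-On and Mansour needs an upper bound on $N$, and its regret grows logarithmically with that bound. They ask whether any dependence on $N$ is necessary. With our longer messages it can be removed, at the cost of logarithmic factors in $K$ and $T$.

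**Corollary 14.** *Suppose each agent initially knows only $K$, $T$ and its neighbors. With $r^*=\lceil\log_2\log_2(2K)\rceil$, there is a policy that guarantees on every graph, for all $v\in V$,*
$$R_T(v)=O\left(r^*(\ln K)\,\beta_v+\sqrt{r^*T\ln T}\right).$$

*Proof.* The agents build an auxiliary graph $H$ on $V$. Each agent $v$ picks $d_v-1$ neighbors other than itself. An agent picked by fewer than $K$ agents is joined in $H$ to all of them. An agent picked by at least $K$ agents splits them into groups of sizes between $K$ and $2K-1$, and each group becomes a clique of $H$.

Each $v$ is either joined to all its picks or belongs to such a clique. Its neighborhood in $H$ therefore has at least $d_v$ members. It has at most $K+(K-1)(2K-2)\le2K^2$ members. Agents adjacent in $H$ are within distance $2$ in $G$.

In $O(r^*)$ steps of arbitrary play, each agent learns its ball of radius $r^*$ in $H$ and the degrees there. For the remaining steps, the agents run the policy of Corollary 11 on $H$, with $r=r^*$ and $\Delta=(2K^2)^{r^*}$. An exchange now takes $2r^*$ steps, so they use $4r^*$ copies. The bound of Theorem 7 grows by a factor of $\sqrt2$. Substituting $\Lambda_{r^*}\le2$ and $\ln\Delta=O(r^*\ln K)$ gives the claim. ∎

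### 5.5 Average regret of the request-based policy

Unlike the degree bound, the average bound of Cesa-Bianchi et al. (2019) requires trust only between neighbors.

**Corollary 15.** *Every graph admits a policy with*
$$\frac1N\sum_{v\in V}R_T^1(v)=\widetilde O\left(\sqrt{\Big(1+\frac KN\alpha(G)\Big)T}\right).$$

*Proof.* Repeatedly delete an agent of maximum degree in the remaining graph. Let $\delta_v$ be the size of the remaining neighborhood of $v$, including $v$, just before its deletion. These numbers are nonincreasing in the order of deletion.

Set $x_v=\sqrt{KT/\min\{\delta_v,K\}}$. At least $\delta_v$ members $u$ of $\mathcal N(v)$ have $x_u\ge x_v$, so $x$ is $1$-feasible.

The agents with $\delta_v\le k$ induce a graph of maximum degree at most $k-1$, so there are at most $k\alpha(G)$ of them. The $n$-th smallest value of $\delta_v$ is thus at least $\lceil n/\alpha(G)\rceil$, and
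$$\sum_{v\in V}\frac1{\min\{\delta_v,K\}}\le\frac NK+\alpha(G)(1+\ln K).$$
By the Cauchy–Schwarz inequality, the average of $x_v$ is at most $\sqrt{\big(1+\frac KN\alpha(G)(1+\ln K)\big)T}$. Apply Theorem 7. ∎

## 6 Conclusions

We characterized the individual regrets that can be guaranteed when each agent trusts only a ball around itself, up to logarithmic factors and a factor of $\sqrt r$ (Theorems 7 and 9). On the worst graph, the degree bound of Bar-On and Mansour loses a factor of $K^{1/(2^{r+2}-2)}$ at trust radius $r$. It is recovered at radius $(1+o(1))\log_2\ln K$.

Two questions remain open. First, Hide-Action needs to know which actions the honest agents played in the current step. Against faulty agents who lack this knowledge, honest agents could check reports against their own observations, and smaller regrets might be possible. Second, Theorem 7 depends on the size of the network through $\sqrt{\ln\Delta}$. Corollary 14 removes this dependence when there are no faults, but we do not know whether it can be removed at trust radius $1$.

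## A Supplementary material to Section 2

**Proof of Lemma 1.** Let $F_t=\sum_{s\le t}f_s$ and
$$\Phi_t(\eta)=-\frac1\eta\ln\Big(\frac1n\sum_ie^{-\eta F_t(i)}\Big).$$
Using $e^{-a}\le1-a+a^2/2$ for $a\ge0$, and $\ln a\le a-1$ for $a>0$, we get
$$\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)=-\frac1{\eta_t}\ln\sum_ib_t(i)e^{-\eta_tf_t(i)}\ge\langle b_t,f_t\rangle-\frac{\eta_t}2\sum_ib_t(i)f_t(i)^2.$$
By the power mean inequality, each $\Phi_t$ is nonincreasing in $\eta$. So $\Phi_{t-1}(\eta_t)\ge\Phi_{t-1}(\eta_{t-1})$ for $t\ge2$. Since $\Phi_0=0$, the left sides sum to at most $\Phi_T(\eta_T)\le F_T(j)+\ln n/\eta_T$. ∎

**Proof of Lemma 2.** The function $\Psi$ is strictly concave, and it tends to $-\infty$ as $w$ leaves every compact subset of $(0,\infty)^S$. It therefore has a unique maximizer. Setting its gradient to zero gives, for every $u\in S$,
$$\frac1{KT}\sum_{i\in A}\frac{a^u(i)}{\pi(i)}=1-\frac{w'(u)}{w(u)}.$$
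The left side is positive, so $w(u)\ge w'(u)$. Multiplying by $w(u)$ and summing over $u$ gives $1/T=\sum_uw(u)-\sum_uw'(u)$. The last claim follows from $1-a\le\ln(1/a)$ for $a>0$. ∎
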